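\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\br}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Sharp Curvature Threshold for the Stability of Distributed Stochastic Approximations with Information Delays}
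\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed Borkar-Meyn theorem assumes a globally Lipschitz drift. We determine how far this assumption can be relaxed for drifts of linear growth that have a Lyapunov function of quadratic type. For stepsizes $a(n)=an^{-1/q}$, $1<q<2$, and delays dominated by a variable with a finite $(q-1)$-th moment, the iterates are almost surely bounded if the Lipschitz constant on the ball of radius $R$ is $o((\log R)^{1/(q-1)})$ along some sequence of radii. For $q=1$ and a logarithmic moment, the bound is $R^{o(1)}$. Both conditions are sharp. Every nondecreasing bound that violates them admits a $C^\infty$ strongly convex objective, with a gradient of linear growth, on which noise-free distributed gradient descent diverges under delays of at most one step. With Gaussian noise, divergence with positive probability occurs at the same threshold on every stationary ergodic network that has no self-delays, delays of order $o(1/a(n))$, and a link that is sometimes delayed. For $q>1$ and delays of order $n^\theta$, $\theta<1/q$, the sharp exponent of $\log R$ is $(1-q\theta)/(q-1)$.
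\end{abstract}

\section{Introduction}

Stochastic approximations (SAs) \cite{RM} are often run by several agents, each of which updates one block of a global variable and learns the other blocks through a network \cite{TBA,Borkar}. What an agent knows is therefore out of date. A common intuition is that a decaying stepsize removes this difficulty: the iterates slow down, so old information becomes as good as new.

Redder, Ramaswamy and Karl \cite{RRK} made this intuition precise without assuming that the iterates are bounded. Their distributed Borkar-Meyn theorem (BMT) covers large unbounded stochastic delays. One application is distributed stochastic gradient descent (SGD),
\begin{equation}\label{eq:sgd}
x^i_{n+1}=x^i_n-a(n)\Big[\nabla_{x^i}F\big(x^1_{n-\tau_{i1}(n)},\dots,x^D_{n-\tau_{iD}(n)}\big)+\xi^i_n\Big],\qquad 1\le i\le D,
\end{equation}
where $\tau_{ij}(n)$ is the Age of Information (AoI) of block $j$ at agent $i$, and $\xi_n$ is noise. They assume that $\nabla F$ has linear growth, that $F$ is strongly convex outside a ball, and that the Hessian of $F$ is bounded.

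Without delays, the first two assumptions already give stability. The Hessian bound is thus present only because of the delays, and one may hope to drop it, at least when the delays are bounded. \emph{We show that it cannot be dropped even for delays of one step, and we find exactly how much it can be weakened.}

\subsection{Main Contribution}

Let $a(n)=an^{-1/q}$ with $1\le q<2$, and let the delays satisfy a moment bound that is implied by the one in \cite{RRK}. Let $\ell\ge1$ be nondecreasing. Consider all smooth strongly convex $F$ with a gradient of linear growth and $\norm{\nabla^2F(x)}=O(\ell(\norm{x}))$. We prove that \eqref{eq:sgd} converges almost surely for all these objectives and delays if and only if
\begin{equation}\label{eq:threshold}
\liminf_{R\to\infty}\frac{\ell(R)}{(\log R)^{1/(q-1)}}=0\quad(q>1),\qquad\qquad
\liminf_{R\to\infty}\frac{\log\ell(R)}{\log R}=0\quad(q=1).
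\end{equation}
For example, the stepsize $n^{-2/3}$ tolerates Hessians of size $o(\log^2\norm{x})$ but not all Hessians of size $O(\log^2\norm{x})$. The result has three parts.
\begin{enumerate}
\item Theorem~\ref{thm:stable} proves stability under \eqref{eq:threshold} for general drifts with linear growth and a Lyapunov function of quadratic type. These include the drifts of \cite[Theorem 1]{RRK}.
\item Theorem~\ref{thm:four} shows that if \eqref{eq:threshold} fails, then four agents with scalar blocks can diverge without any noise and with delays of at most one step.
\item Theorem~\ref{thm:network} shows that the delays need not be chosen adversarially. On each stationary ergodic network with no self-delays, delays of order $o(1/a(n))$ and a link that is sometimes delayed, some objective of the class makes SGD with Gaussian noise diverge with positive probability.
\end{enumerate}
Thus a network that is occasionally late by one step has the same threshold as one whose AoI is heavy-tailed within the limits of \cite{RRK}.

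\subsection{Further Results}

Theorems~\ref{thm:stable} and~\ref{thm:four} also cover delays of order $n^\theta$ with $\theta<1/q$. The sharp exponent in \eqref{eq:threshold} is then $(1-q\theta)/(q-1)$ for $q>1$, while the condition for $q=1$ does not change. The key condition of \cite{RRK} is that $\sum_{k=n-\tau_{ij}(n)}^{n-1}a(k)\to0$. Here the \emph{rate} of this convergence determines the admissible curvature. We also show that no bounded, non-summable stepsize sequence is safe for all smooth strongly convex objectives with gradients of linear growth (Remark~\ref{rem:nostep}).

\subsection{Related Work}

The BMT \cite{BM} was extended to bounded delays in \cite{Bhatnagar} and to unbounded delays in \cite{RRK}; see also the dissertation \cite{Redder}. Asynchronous updates without communication delays are treated in \cite{YWS}. These stability theorems concern globally Lipschitz drifts. Polynomially growing delays are studied in \cite{Zhou}, again with Lipschitz gradients. Locally Lipschitz gradients are allowed in \cite{RRQ}, where stability is a hypothesis. More recent studies of delayed SGD include \cite{MNV,ZJT}. We are not aware of an earlier threshold for the growth of the local Lipschitz constant under delays.

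Patel and Berahas \cite{PB} construct nonconvex objectives with locally Lipschitz gradients on which gradient descent with decaying stepsizes diverges. Their examples involve no delays. On our objectives, undelayed SGD converges almost surely, so the delay is the cause of divergence.

The closest precedent for our mechanism is in nonsmooth optimization. Subgradient methods tolerate bounded delays when a whole subgradient is evaluated at one old point \cite{NBB}. Kungurtsev et al.\ \cite{KECA} consider blocks evaluated at different points. They obtain a blockwise differential inclusion and point out that limits may then be only blockwise stationary. Our objectives are smooth, but they look nonsmooth at large scales, and we use the disagreement between the agents to drive the iterates uphill.

\subsection{Methods}

From \cite{RRK} we take the idea of normalizing by a running maximum. We combine it with a potential in the spirit of Az\'ema and Yor \cite{AY}, which depends on a process and its maximum and is insensitive to first order when the maximum increases. The counterexamples are obtained by mollifying homogeneous convex functions with a variable radius. One of them contains a periodic orbit built from roots of unity; such orbits were used for the heavy-ball method in \cite{GTD}.

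\section{Problem Setup and Main Results}

Let $\R^d=\R^{d_1}\times\dots\times\R^{d_D}$ carry the Euclidean norm. The initial values $x_0,x_1$ are deterministic, and $x_k=x_0$ for $k<0$. The delays $\tau_{ij}(n)$ are non-negative integer-valued random variables. The \emph{view} of agent $i$ at time $n$ is $v_{i,n}=(x^1_{n-\tau_{i1}(n)},\dots,x^D_{n-\tau_{iD}(n)})$. We study
\begin{equation}\label{eq:main}
x^i_{n+1}=x^i_n+a(n)\big[h^i(v_{i,n})+M^i_{n+1}\big],\qquad n\ge1,\quad 1\le i\le D.
\end{equation}
Unless stated otherwise, $a(n)=an^{-1/q}$ with $a>0$ and $1\le q<2$. We write $t(n)=\sum_{k=1}^{n-1}a(k)$. In the assumptions, $K\ge1$ is a constant.

\begin{assumption}\label{asm:drift}
The drift $h$ is locally Lipschitz and $\norm{h(x)}\le K(1+\norm{x})$. There are $\mu>0$ and $V\in C^1(\R^d)$ with Lipschitz gradient such that, for all $x$,
\[
V(x)\ge1+\norm{x}^2,\qquad \ip{\nabla V(x)}{h(x)}\le K-\mu V(x).
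\]
\end{assumption}

\begin{remark}
The drifts of \cite[Theorem 1]{RRK} satisfy Assumption~\ref{asm:drift}. There, $h$ is Lipschitz and $h(cx)/c\to h_\infty(x)$ as $c\to\infty$, where $h_\infty$ is globally asymptotically stable at the origin. A continuous, homogeneous, asymptotically stable field has a homogeneous strict Lyapunov function that is smooth off the origin \cite{Rosier}. A power $V_0$ of it has degree two, and hence a Lipschitz gradient. Since $h(x)-h_\infty(x)=o(\norm{x})$ by equicontinuity, $V=1+CV_0$ works for large $C$.
\end{remark}

\begin{assumption}\label{asm:noise}
The variables $M_n$ and $\tau_{ij}(n)$ are adapted to a filtration $(\cF_n)$, with $\E[M_{n+1}\mid\cF_n]=0$ and $\E[\norm{M_{n+1}}^2\mid\cF_n]\le K^2(1+\max_{k\le n}\norm{x_k}^2)$.
\end{assumption}

\subsection{Growth Profiles}

Fix $\theta\in[0,1/q)$. The setting of \cite{RRK} is $\theta=0$. For $y\ge1$ define
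\[
\Theta(y)=y^{(q-1)/(1-q\theta)}\quad(q>1),\qquad\qquad\Theta(y)=1+\log y\quad(q=1).
\]
Up to constants, $\Theta(y)$ is the time $t(n)$ at which $a(n)n^\theta$ falls to $1/y$. We will use that
\begin{equation}\label{eq:Theta}
\sum_{n:\;n^{1/q-\theta}\le y}a(n)\le C\,\Theta(y),\qquad\Theta(yy')\le\Theta(y)\Theta(y')\qquad(y,y'\ge1).
\end{equation}

\begin{assumption}\label{asm:delay}
There is a random variable $\overline\tau\ge1$ with $\E\,\Theta(\overline\tau)<\infty$ such that $\P(\tau_{ij}(n)>y)\le\P(n^\theta\overline\tau>y)$ for all $i,j,n$ and $y\ge0$.
\end{assumption}

For $\theta=0$ this follows from the assumptions in \cite{RRK}, which require a moment of order $p>q$ if $q>1$, and of some order $p>0$ if $q=1$.

\begin{definition}
A \emph{profile} is a nondecreasing function $\ell:[0,\infty)\to[1,\infty)$. It is \emph{subcritical} if
\[
\liminf_{R\to\infty}\frac{\Theta(\ell(R))}{\log R}=0.
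\]
The class $\cC(\ell)$ consists of the strongly convex $C^\infty$ functions $F$ for which there is a constant $C$ with $\norm{\nabla F(x)}\le C(1+\norm{x})$ and $\norm{\nabla^2F(x)}\le C\ell(\norm{x})$ for all $x$.
\end{definition}

For $\theta=0$, subcriticality is condition \eqref{eq:threshold}.

\subsection{Main Results}

\begin{theorem}[Stability below the threshold]\label{thm:stable}
Let Assumptions~\ref{asm:drift}--\ref{asm:delay} hold, and let $\ell$ be subcritical. If $h$ is $K\ell(R)$-Lipschitz on $\{\norm{x}\le R\}$ for every $R$, then $\sup_n\norm{x_n}<\infty$ almost surely.
\end{theorem}

\begin{corollary}\label{cor:conv}
Under the same hypotheses, the limit set of $(x_n)$ is almost surely a compact, invariant, internally chain transitive set of $\dot x=h(x)$.
\end{corollary}

\begin{theorem}[Sharpness]\label{thm:four}
Let $\ell$ be a profile that is not subcritical. Take four agents with scalar blocks. Let $\tau_{12}(n)=\tau_{21}(n)=\tau_{34}(n)=\tau_{43}(n)=\lfloor n^\theta\rfloor$, and let all other delays vanish. There is $F\in\cC(\ell)$ such that \eqref{eq:sgd}, with $\xi_n=0$, $x_0=0$ and $x_1=(8,8,8,8)$, satisfies $\norm{x_n}\to\infty$.
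\end{theorem}

\begin{theorem}[Sharpness on a given network]\label{thm:network}
Let $\theta=0$, let $\ell$ be a profile that is not subcritical, and let $D\ge2$ and $d_1=d_2=4$. Suppose that
\begin{enumerate}
\item $\tau_{11}(n)=\tau_{22}(n)=0$ for all $n$;
\item $(\tau_{12}(n),\tau_{21}(n))_{n\ge1}$ is stationary and ergodic, with $\P(\tau_{12}(1)>0)>0$;
\item $a(n)\max\{\tau_{12}(n),\tau_{21}(n)\}\to0$ almost surely.
\end{enumerate}
Let the $\xi_n$ be i.i.d.\ standard Gaussian vectors, independent of the delays. There is $F\in\cC(\ell)$ such that \eqref{eq:sgd} satisfies $\P(\norm{x_n}\to\infty)>0$ for all initial values.
\end{theorem}

Condition 3) holds for bounded delays. By \cite[Lemma 1]{RRK}, it also holds for AoI processes under the moment and stepsize assumptions of that paper.

\subsection{Analysis Outline}

Inside the ball of radius $R$, the drift error relative to the size of the iterates is about $\ell(R)a(n)n^\theta$. It is small once $t(n)$ exceeds a multiple of $\Theta(\ell(R))$. Because of linear growth, leaving this ball takes a time of order at least $\log R$. For a subcritical profile there are radii at which the first time is negligible compared to the second, and the iterates are trapped. The proof must also account for the large delays that continue to occur later.

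If the profile is not subcritical, then exponentially growing iterates can stay in a region where the gradient changes substantially over the distance travelled during one delay. The counterexamples have a narrow valley in this region. Different agents see different walls of the valley, and the steps that they take away from these walls add up to a step uphill.

\section{Stability Analysis}

In this section, $C$ denotes deterministic constants that do not depend on $n$ or $R$. Let $e^i_n=h^i(v_{i,n})-h^i(x_n)$, so that $x_{n+1}=x_n+a(n)[h(x_n)+e_n+M_{n+1}]$. Define
\[
V_n=V(x_n),\qquad S_n=\max_{0\le k\le n}V_k,\qquad \hat e_n=\frac{\norm{e_n}}{\sqrt{S_n}},\qquad Y_n=\frac{\norm{x_{n+1}-x_n}}{a(n)\sqrt{S_n}}.
\]
We have $\norm{v_{i,n}}^2\le DS_n$. Hence Assumptions~\ref{asm:drift} and~\ref{asm:noise} give
\begin{equation}\label{eq:basic}
\hat e_n\le C,\qquad\E[Y_n^2\mid\cF_n]\le C,\qquad\norm{\nabla V(x_n)}\le C\sqrt{S_n}.
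\end{equation}

\subsection{Growth of the running maximum}

\begin{lemma}\label{lem:max}
Under Assumptions~\ref{asm:drift} and~\ref{asm:noise}, there are $\varepsilon_0>0$ and a finite random variable $W$ such that, almost surely on $\{S_n\to\infty\}$,
\[
\log S_n\le W+C\sum_{k=1}^{n-1}a(k)(\hat e_k-\varepsilon_0)_+\qquad\text{for all }n\ge1.
\]
\end{lemma}

\begin{proof}
Put $\psi(u)=(u-\frac12)_+^2$ and $\Phi_n=\log S_n+\psi(V_n/S_n)$. Then
\[
\Phi_{n+1}\le\log S_n+\psi(V_{n+1}/S_n).
\]
This is an equality if $V_{n+1}\le S_n$. Otherwise it follows from $\log u+\psi(1)\le\psi(u)$ for $u\ge1$. Let $I_n=(V_{n+1}-V_n)/S_n$ and $\pi_n=\psi'(V_n/S_n)\in[0,1]$. As $\psi'$ is $2$-Lipschitz,
\begin{equation}\label{eq:Phi}
\Phi_{n+1}-\Phi_n\le\pi_nI_n+I_n^2.
\end{equation}
Since $\nabla V$ is Lipschitz, $\abs{I_n}\le C(a(n)Y_n+a(n)^2Y_n^2)$ and
\[
I_n\le\frac{a(n)}{S_n}\ip{\nabla V(x_n)}{h(x_n)+e_n+M_{n+1}}+Ca(n)^2Y_n^2.
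\]
By \eqref{eq:basic}, $\sum_na(n)^2Y_n^2<\infty$ almost surely, and therefore $\sum_nI_n^2<\infty$. The martingale with increments $\pi_na(n)\ip{\nabla V(x_n)}{M_{n+1}}/S_n$ is bounded in $L_2$, so it converges almost surely.

On $\{S_n\to\infty\}$ we have $K/S_n\le\mu/4$ for all but finitely many $n$. Also, $\pi_n>0$ implies $V_n>S_n/2$. For these $n$,
\[
\frac{\pi_n}{S_n}\ip{\nabla V(x_n)}{h(x_n)+e_n}\le(C\hat e_n-\mu/4)_+.
\]
Now sum \eqref{eq:Phi} and use $\log S_n\le\Phi_n$.
\end{proof}

Without delays, $\hat e_n=0$. Lemma~\ref{lem:max} then gives stability with no bound on the Lipschitz constants.

\subsection{The accumulated drift error}

For $R\ge D$ and $\varepsilon>0$ define
\[
\Gamma(R,\varepsilon)=\sum_{n\ge1}a(n)(\hat e_n-\varepsilon)_+\ind{S_n\le R}.
\]

\begin{lemma}\label{lem:error}
Under the hypotheses of Theorem~\ref{thm:stable}, $\E\,\Gamma(R,\varepsilon)\le C_\varepsilon\Theta(\ell(R))$, where $C_\varepsilon$ does not depend on $R$.
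\end{lemma}

\begin{proof}
Let $L=K\ell(R)$ and $m_n=\lfloor\eta n^{1/q}/L\rfloor$, where $\eta\in(0,\frac12]$ is chosen below. Since $m_n\le n/2$, we have $a(k)\le2a(n)$ for $n-m_n\le k\le n$.

Suppose that $S_n\le R$ and that all delays at time $n$ are at most $m_n$. Then $x_n$ and all views have norm at most $\sqrt{DR}\le R$. Each $x_n-v_{i,n}$ is a sum of coordinate projections of the last $m_n$ increments. As $S_k$ is nondecreasing,
\[
\hat e_n\le2\sqrt D\,La(n)\sum_{k=n-m_n}^{n-1}Y_k\le C\eta+Z_n,
\]
where
\[
Z_n=2\sqrt D\,La(n)\sum_{k=n-m_n}^{n-1}\big(Y_k-\E[Y_k\mid\cF_k]\big).
\]
Choose $\eta$ with $C\eta\le\varepsilon/2$. The window is deterministic and the summands are orthogonal, so $\E Z_n^2\le CL^2a(n)^2m_n\le CLa(n)$. Using $(Z_n-\varepsilon/2)_+\le Z_n^2/(2\varepsilon)$ and $\hat e_n\le C$, we obtain
\[
\E\big[(\hat e_n-\varepsilon)_+\ind{S_n\le R}\big]\le C_\varepsilon\min\{1,La(n)\}+C\,\P\big(n^{1/q-\theta}<L\overline\tau/\eta\big).
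\]
The last term accounts for the event that some delay exceeds $m_n$. Being an integer, such a delay also exceeds $\eta n^{1/q}/L$.

Multiply by $a(n)$ and sum over $n$. Splitting at $n=L^q$ shows that $\sum_na(n)\min\{1,La(n)\}$ is at most $CL^{q-1}$ for $1<q<2$, and at most $C(1+\log L)$ for $q=1$. Both bounds are at most $C\Theta(L)$. By \eqref{eq:Theta}, the second term contributes at most $C\,\E\Theta(L\overline\tau/\eta)\le C_\varepsilon\Theta(L)$. Finally, $\Theta(L)\le\Theta(K)\Theta(\ell(R))$.
\end{proof}

\subsection{Stability Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Choose $R_m\to\infty$ with $\Theta(\ell(R_m))/\log R_m\to0$. Lemma~\ref{lem:error} and Fatou's lemma give
\begin{equation}\label{eq:fatou}
\liminf_{m\to\infty}\Gamma(R_m,\varepsilon_0)/\log R_m=0\qquad\text{almost surely.}
\end{equation}
On $\{S_n\to\infty\}$, apply Lemma~\ref{lem:max} at the first $n\ge1$ with $S_n>R_m$. This gives $\log R_m\le W+C\Gamma(R_m,\varepsilon_0)$ for every $m$, which contradicts \eqref{eq:fatou}. So $S_n$ is almost surely bounded, and $\norm{x_n}^2\le S_n$.
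\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
Almost surely, $S_n$ is bounded and $\Gamma(R,\varepsilon)<\infty$ for all integers $R\ge D$ and rational $\varepsilon>0$. Hence $\sum_na(n)(\norm{e_n}-\varepsilon)_+<\infty$ for all $\varepsilon>0$. The sum of $a(k)\norm{e_k}$ over $t(n)\le t(k)\le t(n)+T$ therefore tends to zero for every $T$. The series $\sum_na(n)M_{n+1}$ converges because its conditional variances are summable. Lemma~\ref{lem:benaim} now applies.
\end{proof}

\section{Instability Analysis}

If $\ell$ is not subcritical, then there is $\lambda>0$ with
\begin{equation}\label{eq:super}
\inf_{n\ge1}\;n^{\theta-1/q}\,\ell\big(e^{\lambda t(n)}\big)>0.
\end{equation}
For $q>1$, this follows from $\ell(R)\ge c(\log R)^{(1-q\theta)/(q-1)}$ for large $R$ and $t(n)\asymp n^{(q-1)/q}$. For $q=1$, we have $\ell(R)\ge R^c$ for some $c>0$ and large $R$, and $t(n)\ge a\log n$. So $\lambda=1/(ac)$ works.

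Both constructions start from a nonsmooth function and use the next lemma. Throughout, $U$ is an auxiliary random vector with a smooth, rotation-invariant density supported in the unit ball, and $\E_U$ averages over $U$ only. Lemmas~\ref{lem:smooth}--\ref{lem:gain} are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:smooth}
Let $F_0:\R^d\to\R$ be strongly convex and positively homogeneous of degree two. For every profile $\ell$ and $\kappa>0$, there is a smooth radial function $s>0$ such that $F(x)=\E_UF_0(x+s(x)U)$ belongs to $\cC(\ell)$ and, for $\norm{x}\ge1$,
\begin{equation}\label{eq:smooth}
\max\Big\{s(x),\ \norm{\nabla F(x)-\E_U\nabla F_0(x+s(x)U)}\Big\}\le\frac{\kappa\norm{x}}{\ell(\norm{x}/8)}.
\end{equation}
\end{lemma}

\subsection{A valley with four agents}

The first construction works for general stepsizes.

\begin{proposition}\label{prop:four}
Let $a(n)>0$, $n\ge0$, be bounded and non-summable. Let $1\le\Delta(n)\le n$ be integers, and put $A(n)=\sum_{k=n-\Delta(n)}^{n-1}a(k)$. Suppose that for a profile $\ell$ and some $\lambda>0$,
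\[
c_*=\inf_{n\ge1}\min\{1,A(n)\}\,\ell\big(e^{\lambda t(n)}\big)>0.
\]
Then the conclusion of Theorem~\ref{thm:four} holds with $\Delta(n)$ in place of $\lfloor n^\theta\rfloor$.
\end{proposition}

\begin{proof}
Choose $\Lambda\ge1$ with $1+\Lambda a(n)\ge e^{\lambda a(n)}$ for all $n$. Let $\Sigma=x^1+x^2+x^3+x^4$ and $z=x^1+x^2-x^3-x^4$, and set
\[
F_0(x)=\frac\Lambda2\Big[\big(\abs{\Sigma}+2\abs{z}\big)^2+\norm{x}^2\Big].
\]
Let $F$ be given by Lemma~\ref{lem:smooth} with $\kappa=c_*/100$. The function $F$, the delays and the initial values are invariant under the permutations $(12)(34)$ and $(13)(24)$. Hence $x_n=r_n(1,1,1,1)$ for scalars $r_n$.

We claim that $r_{n+1}\ge(1+\Lambda a(n))r_n$ for all $n\ge0$. This is clear for $n=0$. Suppose that it holds at all times before $n$. Then $r_n\ge8e^{\lambda t(n)}$ and $r_n\ge(1+A(n))r_{n-\Delta(n)}$. So the gap $g=r_n-r_{n-\Delta(n)}$ satisfies
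\[
\tfrac12\min\{1,A(n)\}\,r_n\le g\le r_n.
\]
The view of agent 1 is $v=(r_n,r_n-g,r_n,r_n)$, and $r_n\le\norm{v}\le2r_n$. The right side of \eqref{eq:smooth} at $v$ is thus at most $4\kappa g/c_*=g/25$. Within distance $g/25$ of $v$ we have $\Sigma>0$ and $z<0$, so $\nabla F_0$ is linear there. Since $U$ is centered,
\[
\partial_1F(v)\le\partial_1F_0(v)+\frac g{25}=\Lambda\big[-(4r_n+g)+r_n\big]+\frac g{25}\le-3\Lambda r_n.
\]
This proves the claim. Hence $r_n\ge8e^{\lambda t(n)}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Put $a(0)=a$ and $\Delta(n)=\lfloor n^\theta\rfloor$. Then $A(n)\ge\frac a2n^{\theta-1/q}$, so Proposition~\ref{prop:four} applies by \eqref{eq:super}.
\end{proof}

\begin{remark}\label{rem:nostep}
For any bounded, non-summable positive stepsize there is a profile with $\ell(e^{t(n)})\ge1/a(n-1)$ for all $n$. Proposition~\ref{prop:four} then gives a smooth strongly convex objective, with a gradient of linear growth, on which this stepsize diverges under one-step delays.
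\end{remark}

\subsection{An objective that measures the age of information}

We turn to Theorem~\ref{thm:network}. It suffices to treat $D=2$, since further agents can be given the separate terms $\frac12\norm{x^j}^2$. Write $x^1=(w,y)$ and $x^2=(w',y')$ with $w,w'\in\R^3$. Put
\[
r=y+y',\qquad z=y-y',\qquad\tau(n)=\max\{\tau_{12}(n),\tau_{21}(n)\}.
\]
The valley will run in the direction of $r$. The variables $w$ and $w'$ will follow a periodic orbit and serve as clocks. In the view of agent 1 the second clock lags, and in the view of agent 2 the first clock lags. The objective uses this to show the two agents different walls.

\emph{Labels.} Choose $m_*\ge1$ with $\P(\tau_{12}(1)=m_*)>0$. Fix an even $P\ge4$ so large that
\[
p_1=\P\big(\tau_{12}(1)\equiv m_*\bmod P\big)>p_2=\P\big(-\tau_{21}(1)\equiv m_*\bmod P\big).
\]
This is possible because $p_2\le\P(\tau_{21}(1)\ge P-m_*)$. Put $\bar p=(p_1+p_2)/2\in(0,1)$ and $\gamma=(p_1-p_2)/2\in(0,\frac12]$. Define
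\[
c(m)=\bar p-\ind{m\equiv m_*\bmod P},\qquad c_n=c(\tau_{12}(n)),\qquad c'_n=c(-\tau_{21}(n)).
\]
Then $\E c_n=-\gamma$ and $\E c'_n=\gamma$. For an integer $B\ge1$ let
\[
X_k=c'_k-c_k-\Big|\frac1B\sum_{m=0}^{B-1}(c_{k+m}+c'_{k+m})\Big|-4\cdot\ind{\tau(k)>B}.
\]
By the $L_1$ ergodic theorem, $\E X_1\to2\gamma$ as $B\to\infty$. Fix $B$ with $\E X_1>3\gamma/2$.

\emph{Reading the clocks.} For $m\in\Z_P$ consider the distinct unit vectors
\[
\omega_m=\frac{(-1)^m}{\sqrt2}\Big(1,\ \cos\frac{2\pi m}P,\ \sin\frac{2\pi m}P\Big),
\]
and define the convex, positively homogeneous function
\[
G(w,w',z)=\max_{m,m'\in\Z_P}\big\{\ip{\omega_m}{w}+\ip{\omega_{m'}}{w'}+c(m-m')z\big\}.
\]
Fix $\rho\in(0,1)$ such that $(m,m')$ is the only maximizer whenever $\norm{w-\omega_m}$, $\norm{w'-\omega_{m'}}$ and $\abs{z}$ are all less than $\rho$. For such $w,w'$ and arbitrary $z$, the following hold wherever $G$ is differentiable:
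\begin{align}
\partial_zG&\ge c(m-m')\ \text{ if }z>-\rho,&\partial_zG&\le c(m-m')\ \text{ if }z<\rho,\label{eq:G1}\\
\partial_zG&=\bar p\ \text{ if }z>8,&\partial_zG&=\bar p-1\ \text{ if }z<-8.\label{eq:G2}
\end{align}
Here \eqref{eq:G1} follows from convexity in $z$. For \eqref{eq:G2}, note that the two values of $c$ differ by one, while the clock terms of any two candidates differ by at most $8$.

\emph{Driving the clocks.} The next lemma makes $(\omega_k)$ a robust approximate orbit of gradient descent with unit steps.

\begin{lemma}\label{lem:clock}
There are a convex, positively homogeneous $\phi:\R^3\to\R$ and $\delta_0\in(0,\rho/2)$ with the following property. Suppose that $\norm{u_{n_0}-\omega_{n_0}}\le\delta_0$ and $\norm{u_{k+1}-u_k+g_k}\le\delta_0$ for $n_0\le k\le n$, where $g_k$ is an average of gradients of $\phi$ at points within $\delta_0$ of $u_k$. Then $\norm{u_k-\omega_k}\le\rho/2$ for $n_0\le k\le n+1$.
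\end{lemma}

\emph{The objective.} Take $\lambda$ from \eqref{eq:super}, so that $c_*=\inf_na(n)\ell(e^{\lambda t(n)})>0$. Set
\[
\delta=\min\Big\{\frac{\delta_0}2,\frac{\gamma\rho}{44B}\Big\},\qquad\nu=\frac{\delta\gamma}{12},\qquad\Lambda=\frac{2\lambda}{\delta\gamma},\qquad\kappa=\delta\Lambda c_*.
\]
Let $F\in\cC(\ell)$ be obtained by Lemma~\ref{lem:smooth} from
\[
F_0(x)=\frac{\Lambda}{2\nu}N(x)_+^2+\frac{\Lambda\nu}2\norm{x}^2,\qquad N(x)=\nu r+\phi(w)+\phi(w')+\delta G(w,w',z).
\]
Since $N$ is convex and positively homogeneous, $F_0$ satisfies the hypotheses of that lemma.

Near the valley floor, the two agents will see the slopes $\partial_zG=c_n$ and $\partial_zG=c'_n$. Random delays also move the iterates off the floor, where the slopes are different. The next lemma shows that this costs little on average. It holds for each fixed path of the delays.

\begin{lemma}\label{lem:gain}
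Let $\abs{\zeta_{n_0}}\le1$. For $n_0\le k\le n$, let $\sigma_k,\sigma'_k\in[\bar p-1,\bar p]$ satisfy
\begin{equation}\label{eq:zeta}
\abs{\zeta_{k+1}-\zeta_k+\delta(\sigma_k+\sigma'_k)}\le\delta^2.
\end{equation}
Whenever $\tau(k)\le B$, suppose that $\sigma_k-c_k$ and $\sigma'_k-c'_k$ are both non-negative if $\zeta_k>-\rho/2$, and both non-positive if $\zeta_k<\rho/2$. Then
\[
\sum_{k=n_0}^n(\sigma'_k-\sigma_k)\ge\sum_{k=n_0}^n\Big(X_k-\frac\gamma2\Big)-4B-\frac1\delta.
\]
\end{lemma}

\subsection{Instability Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Fix a path of the delays on which $a(n)\tau(n)\to0$ and the averages of $X_k$ converge to $\E X_1$. Almost every path has these properties. By independence, it suffices to show that divergence has positive probability given this path.

We choose a small $\varepsilon>0$, then a large $n_0$, and then a large $r^*$. Constants in $O(\cdot)$ depend on none of these three. Terms $o(1)$ tend to zero as $n_0\to\infty$, uniformly in $n\ge n_0$ and $r^*$, so they can be absorbed into $O(\varepsilon)$. Since $\tau(n)=o(n)$, we may assume that $n-\tau(n)\ge n/2\ge2$ for $n\ge n_0$. Define
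\[
b_n=\Lambda a(n)r_n,\qquad u_n=w_n/b_n,\qquad u'_n=w'_n/b_n,\qquad\zeta_n=z_n/b_n.
\]
Let $H(n)$ be the statement that, for all integers $k\in[n_0/2,n]$,
\begin{align}
&r_k\ge16e^{\lambda t(k)},\tag{H1}\\
&\abs{z_k}\le\varepsilon r_k,\tag{H2}\\
&\norm{u_k-\omega_k}\le\rho/2\ \text{ and }\ \norm{u'_k-\omega_k}\le\rho/2,\tag{H3}\\
&\abs{y_{k+1}-y_k}\le2\delta b_k\ \text{ and }\ \abs{y'_{k+1}-y'_k}\le2\delta b_k\quad\text{if }k<n.\tag{H4}
\end{align}

\emph{Step 1: an event of positive probability.} Consider the history $y_k=y'_k=r^*$, $w_k=w'_k=b_k\omega_k$ for $k\in[n_0/2,n_0]$. For large $r^*$, all histories in a neighborhood of it satisfy
\[
H(n_0),\qquad r_{n_0}\ge r^*,\qquad\abs{\zeta_{n_0}}\le1,\qquad\norm{u_{n_0}-\omega_{n_0}},\ \norm{u'_{n_0}-\omega_{n_0}}\le\delta_0.
\]
The vector $(x_2,\dots,x_{n_0})$ has an everywhere positive density, so this neighborhood has positive probability. The event that $\norm{\xi_n}\le\varepsilon e^{\lambda t(n)}$ for all $n\ge n_0$ is independent of it. It also has positive probability, since $e^{\lambda t(n)}\ge n^{\lambda a}$. We work on the intersection of the two events and show that $H(n)$ implies $H(n+1)$. The theorem then follows from (H1).

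\emph{Step 2: one iteration.} Assume $H(n)$. By (H4) and $a(n)\tau(n)\to0$, we have $b_k/b_n=1+o(1)$ for $n-\tau(n)\le k\le n$. Let $v$ be the view of either agent at time $n$. Its outdated scalar coordinate differs from the current value by at most $3\delta\tau(n)b_n=o(1)r_n$. Its clock coordinates are $O(b_n)$. By (H2),
\[
v/r_n=\bar x+O(\varepsilon),
\]
where $\bar x$ is the point with $w=w'=0$ and $y=y'=\frac12$. In particular, $r_n/2\le\norm{v}\le r_n$. By (H1), the right side of \eqref{eq:smooth} at $v$ is at most $\kappa r_na(n)/c_*=\delta b_n$.

Put $\tilde v=v+s(v)U$, so that $\norm{\tilde v-v}\le\delta b_n$. Then $N(\tilde v)=\nu r_n(1+O(\varepsilon))$. Where $N>0$, we have $\nabla F_0=\Lambda(N\nabla N/\nu+\nu x)$ almost everywhere, and $\nabla N$ is invariant under scaling. Together with \eqref{eq:smooth} and $\norm{\xi_n}\le\varepsilon r_n$, this gives
\begin{equation}\label{eq:step}
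a(n)\big[\nabla F(v)+\xi_n\big]=b_n\big[\E_U\nabla N(\tilde v/b_n)+\nu\bar x+O(\varepsilon)\big].
\end{equation}
By (H3), each clock coordinate of $\tilde v/b_n$ is within $\rho/2+\delta+o(1)<\rho$ of the corresponding entry of
\begin{equation}\label{eq:phases}
(\omega_n,\omega_{n-\tau_{12}(n)})\ \text{ for agent 1},\qquad(\omega_{n-\tau_{21}(n)},\omega_n)\ \text{ for agent 2}.
\end{equation}
Let $\sigma_n$ and $\sigma'_n$ be the values of $\E_U\partial_zG$ at $\tilde v/b_n$ for agents 1 and 2, respectively. They lie in $[\bar p-1,\bar p]$. The scalar coordinates of \eqref{eq:step} are
\begin{equation}\label{eq:y}
\frac{y_{n+1}-y_n}{b_n}=-\delta\sigma_n-\frac{3\nu}2+O(\varepsilon),\qquad
\frac{y'_{n+1}-y'_n}{b_n}=\delta\sigma'_n-\frac{3\nu}2+O(\varepsilon).
\end{equation}
This proves (H4) for $k=n$. Since $1/n=O(a(n))$, it also gives $b_n/b_{n+1}=1+O(a(n))$. All these estimates hold as well at the times $k\in[n_0,n]$, because $H(n)$ implies $H(k)$.

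\emph{Step 3: the clocks.} Agent 1 sees its own block without delay, and $\norm{\nabla_wG}\le1$. Hence \eqref{eq:step} gives
\[
\norm{u_{k+1}-u_k+g_k}\le\delta+O(\varepsilon)\le\delta_0\qquad(n_0\le k\le n),
\]
where $g_k$ is an average of $\nabla\phi$ over points within $\delta$ of $u_k$. The same holds for $u'_k$. Lemma~\ref{lem:clock} proves (H3) at time $n+1$.

\emph{Step 4: the iterates stay in the valley.} If $\abs{z_n}\le\varepsilon r_n/2$, then (H2) holds at time $n+1$, because the steps in \eqref{eq:y} are $o(1)r_n$. Suppose that $z_n>\varepsilon r_n/2$. For both agents, the value of $z$ at $\tilde v$ is then at least $\varepsilon r_n/4>8b_n$. By \eqref{eq:G2}, $\sigma_n=\sigma'_n=\bar p$. Hence $z_{n+1}>0$ and
\[
(z_{n+1}-\varepsilon r_{n+1})-(z_n-\varepsilon r_n)=b_n\big[-2\delta\bar p+O(\varepsilon)\big]<0,
\]
which gives (H2) at time $n+1$. The case $z_n<-\varepsilon r_n/2$ is symmetric, with $1-\bar p$ in place of $\bar p$.

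\emph{Step 5: the iterates climb.} Let $n_0\le k\le n$. By \eqref{eq:y},
\[
\zeta_{k+1}=\big(1+O(a(k))\big)\big(\zeta_k-\delta(\sigma_k+\sigma'_k)+O(\varepsilon)\big).
\]
Since $a(k)\abs{\zeta_k}\le\varepsilon/\Lambda$ by (H2), inequality \eqref{eq:zeta} holds for small $\varepsilon$. If $\tau(k)\le B$, then for both views at time $k$ the value of $z$ at $\tilde v/b_k$ is within $3\delta B+2\delta<\rho/2$ of $\zeta_k$. So \eqref{eq:G1} and \eqref{eq:phases} give the sign conditions of Lemma~\ref{lem:gain}.

On our path, the partial sums of $X_k-3\gamma/2$ starting at $n_0$ are bounded below. Lemma~\ref{lem:gain} therefore gives
\begin{equation}\label{eq:partial}
\sum_{k=n_0}^m(\sigma'_k-\sigma_k-\gamma)\ge-C_0\qquad(n_0\le m\le n).
\end{equation}
Here $C_0$ depends on the path and on $n_0$, but not on $n$, $r^*$ or the noise. Adding the two equations in \eqref{eq:y} and using $3\nu=\delta\gamma/4$, we obtain
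\[
\log\frac{r_{k+1}}{r_k}\ge\Lambda\delta a(k)\Big(\sigma'_k-\sigma_k-\frac\gamma2\Big)=\lambda a(k)+\Lambda\delta a(k)(\sigma'_k-\sigma_k-\gamma).
\]
As $a(k)$ is decreasing, summation by parts and \eqref{eq:partial} yield
\[
r_{n+1}\ge r^*\exp\big(\lambda t(n+1)-\lambda t(n_0)-\Lambda\delta a(n_0)C_0\big).
\]
If $r^*\ge16\exp(\lambda t(n_0)+\Lambda\delta a(n_0)C_0)$, this is (H1) at time $n+1$. The induction is complete.
\end{proof}

\section{Application: Decentralized Optimization}

Let $F\in C^2(\R^d)$ have a gradient of linear growth, and suppose that $\nabla^2F\succeq\mu I$ outside some ball, with $\mu>0$. Integration along rays gives $\ip{\nabla F(x)}{x}\ge\frac\mu2\norm{x}^2-C$. So $h=-\nabla F$ satisfies Assumption~\ref{asm:drift} with $V=1+\norm{x}^2$. For the stability of SGD on such objectives, the Hessian bound of \cite[Theorem 3]{RRK} can therefore be replaced by any subcritical profile. No other profile is admissible.

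\begin{corollary}\label{cor:iff}
For a profile $\ell$, the following are equivalent.
\begin{enumerate}
\item The profile $\ell$ is subcritical.
\item For all block decompositions, $F\in\cC(\ell)$ and initial values, and all noise and delays that satisfy Assumptions~\ref{asm:noise} and~\ref{asm:delay}, iteration \eqref{eq:main} with $h=-\nabla F$ converges almost surely to the minimizer of $F$.
\end{enumerate}
For $\theta=0$, the equivalence remains true if the law of the delays in 2) is fixed to any one law that satisfies Assumption~\ref{asm:delay} and conditions 1)--3) of Theorem~\ref{thm:network}.
\end{corollary}

\begin{proof}
The only non-empty compact invariant set of the gradient flow of a strongly convex function is its minimizer. So 1) implies 2) by Corollary~\ref{cor:conv}. The converse follows from Theorem~\ref{thm:four}, and for a fixed law from Theorem~\ref{thm:network}.
\end{proof}

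\subsection{Discussion}

The objectives in Theorems~\ref{thm:four} and~\ref{thm:network}, with samples $F(x)+\ip{\xi}{x}$, satisfy every assumption on the objective in \cite[Theorem 3]{RRK} except the Hessian bound. The threshold concerns the whole class $\cC(\ell)$, and an individual objective with larger curvature can still be stable. In Theorem~\ref{thm:network}, the objective depends on the law of the delays, and we give no quantitative lower bound on the probability of divergence.

\appendices

\section{Background}

\begin{lemma}[{\cite[Proposition 4.1 and Theorem 5.7]{Benaim}}]\label{lem:benaim}
Let $h$ be locally Lipschitz with linear growth, and let $a(n)\to0$ be positive and non-summable. Suppose that $x_{n+1}=x_n+a(n)[h(x_n)+\beta_n]$ is bounded and that, for every $T>0$,
\[
\lim_{n\to\infty}\ \sup_{m:\;0\le t(m)-t(n)\le T}\Big\|\sum_{k=n}^{m-1}a(k)\beta_k\Big\|=0.
\]
Then the limit set of $(x_n)$ is compact, invariant and internally chain transitive for $\dot x=h(x)$.
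\end{lemma}

\section{Missing proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $\br{x}=(1+\norm{x}^2)^{1/2}$. Let $\varphi$ be a smooth probability density supported in $[1,2]$, and define
\[
m(y)=\int\frac{\varphi(u)}{\ell(e^{y-u})}\,du,\qquad s(x)=\eta\,\br{x}\,m(\log\br{x}),
\]
with a small $\eta>0$. We have $m(y)\ge1/\ell(e^{y-1})$. Letting the derivatives fall on $\varphi$ shows that $m(y)$, $\abs{m'(y)}$ and $\abs{m''(y)}$ are at most $C/\ell(e^{y-2})$. Consequently, with $C$ independent of $\eta$,
\begin{equation}\label{eq:s}
\frac{s(x)}{\br{x}}+\norm{\nabla s(x)}+\br{x}\norm{\nabla^2s(x)}\le\frac{C\eta}{\ell(\norm{x}/8)},
\end{equation}
and $\br{x}/s(x)\le\ell(\norm{x})/\eta$ for $\norm{x}\ge1$.

The substitution $x'=x+s(x)U$ writes $F$ as the integral of $F_0$ against a smooth kernel, so $F\in C^\infty$. The gradient $g=\nabla F_0$ exists almost everywhere, and $\norm{g(x)}\le C\norm{x}$ by homogeneity. Let $p_U$ be the density of $U$, and write $u=(x'-x)/s(x)$. Differentiating under $\E_U$ gives
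\[
\nabla F(x)=\int\big[g(x')+\ip{g(x')}{u}\nabla s(x)\big]\,p_U(u)\,s(x)^{-d}\,dx'.
\]
With \eqref{eq:s}, this proves linear growth of $\nabla F$, and \eqref{eq:smooth} for small $\eta$. Now differentiate this integral in $x$, with $x'$ fixed. Since $\norm{\partial u/\partial x}\le C/s(x)$ on the support of the kernel,
\[
\norm{\nabla^2F(x)}\le C\br{x}\big(1/s(x)+\norm{\nabla^2s(x)}\big)=O(\ell(\norm{x})).
\]

It remains to prove strong convexity. Let $\mu_0$ be a modulus of strong convexity of $F_0$. Let $f$ be a mollification of $F_0$ with constant radius at most one. Then $\nabla^2f\succeq\mu_0I$ and $\norm{\nabla f(x)}\le C\br{x}$, uniformly in the radius. Fix $\norm{u}\le1$ and put $T(x)=x+s(x)u$, with Jacobian $T'$. By \eqref{eq:s},
\[
\nabla^2(f\circ T)=T'^{\top}\nabla^2f(T)\,T'+\ip{\nabla f(T)}{u}\nabla^2s\succeq\big(\mu_0(1-C\eta)^2-C\eta\big)I\succeq\frac{\mu_0}2I
\]
for small $\eta$. Strong convexity with a fixed modulus passes to pointwise limits and to averages. Hence it holds for $F_0\circ T$ and for $F$.
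\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
We have $\ip{\omega_{k+j}}{\omega_k}=(-1)^j\cos^2(\pi j/P)$. Therefore
\[
\ip{\omega_{k+j}-\omega_{k+j+1}}{\omega_k}=(-1)^j\Big[1+\cos\frac\pi P\,\cos\frac{(2j+1)\pi}P\Big].
\]
The bracket is positive, and it is largest exactly for $j\equiv0$ and $j\equiv-1$. Since $P$ is even, the whole expression has the unique maximizer $j=0$ in $\Z_P$. Hence $\phi_0(u)=\max_m\ip{\omega_m-\omega_{m+1}}{u}$ has gradient $\omega_k-\omega_{k+1}$ near $\omega_k$.

Let $J(\alpha)=\sum_{m\in\Z_P}\norm{\omega_m+\alpha}$. Then $\nabla J(0)=\sum_m\omega_m=0$. Moreover, $\nabla^2J(0)=\sum_m(I-\omega_m\omega_m^\top)$ is positive definite, because $\omega_0$ and $\omega_1$ are not parallel. Choose $\beta>0$ and $\rho'\in(0,\rho/4)$ such that $\nabla^2J\succeq\beta I$ on $\{\norm{\alpha}\le\rho'\}$, and such that $\phi_0$ is linear within distance $2\rho'$ of each $\omega_k$.

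Put $\phi=\phi_0+\eta\norm{\cdot}$ and $\delta_0=\eta^2$, with $\eta>0$ small. Let $\alpha_k=u_k-\omega_k$. In what follows, constants do not depend on $\eta$. As long as $\norm{\alpha_k}\le\rho'$,
\[
\alpha_{k+1}=\alpha_k-\eta\,\frac{\omega_k+\alpha_k}{\norm{\omega_k+\alpha_k}}+O(\eta^2).
\]
Each increment is $O(\eta)$. Summing over a full period thus gives $\alpha_{k+P}=\alpha_k-\eta\nabla J(\alpha_k)+O(\eta^2)$, so that
\[
\norm{\alpha_{k+P}}\le(1-\beta\eta)\norm{\alpha_k}+O(\eta^2).
\]
Since $\norm{\alpha_{n_0}}\le\eta^2$, we obtain $\norm{\alpha_k}=O(\eta)$ up to and including the first $k\le n+1$ with $\norm{\alpha_k}>\rho'$. For small $\eta$ there is therefore no such $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
All sums over $k$ run from $n_0$ to $n$, and $T=n-n_0+1$. Let $\chi(\zeta)$ be the projection of $2\zeta/\rho$ onto $[-1,1]$, and put $\chi_k=\chi(\zeta_k)$. If $\tau(k)\le B$, the sign conditions give $\abs{\sigma_k-c_k}=\chi_k(\sigma_k-c_k)$, and likewise for $\sigma'_k-c'_k$. Both differences always have modulus at most one. Hence, for every $k$,
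\begin{equation}\label{eq:gain1}
\sigma'_k-\sigma_k\ge c'_k-c_k-4\cdot\ind{\tau(k)>B}-\chi_k(\sigma_k+\sigma'_k)+\chi_k(c_k+c'_k).
\end{equation}

Let $Q(\zeta)=\int_0^\zeta\chi$, so that $0\le Q(\zeta)\le\abs{\zeta}$. By \eqref{eq:zeta}, $\abs{\zeta_{k+1}-\zeta_k}\le3\delta$ and
\[
Q(\zeta_{k+1})-Q(\zeta_k)\le-\delta\chi_k(\sigma_k+\sigma'_k)+\delta^2+9\delta^2/\rho.
\]
Summation gives
\begin{equation}\label{eq:gain2}
\sum_k\chi_k(\sigma_k+\sigma'_k)\le\frac1\delta+\frac{10\delta T}\rho.
\end{equation}

Next, $\chi_k$ changes by at most $6\delta/\rho$ per step, and $\abs{c_k+c'_k}\le2$. For $0\le m<B$, a shift of the index therefore shows that $\sum_k\chi_k(c_{k+m}+c'_{k+m})$ and $\sum_k\chi_k(c_k+c'_k)$ differ by at most $4B+12\delta BT/\rho$. Averaging over $m$ yields
\begin{equation}\label{eq:gain3}
\sum_k\chi_k(c_k+c'_k)\ge-\sum_k\Big|\frac1B\sum_{m=0}^{B-1}(c_{k+m}+c'_{k+m})\Big|-4B-\frac{12\delta BT}\rho.
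\end{equation}
Sum \eqref{eq:gain1} over $k$, insert \eqref{eq:gain2} and \eqref{eq:gain3}, and use $22\delta B/\rho\le\gamma/2$.
\end{proof}

\end{document}
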